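\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newcommand{\nodes}{\mathcal{V}}
\newcommand{\edges}{\mathcal{E}}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\known}{\mathcal{M}}
\newcommand{\partition}{\mathcal{F}}
\newcommand{\sigs}{\mathcal{X}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Minimax-Optimal Adaptive Sampling for Compressed Sensing over Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The network nullspace property tells us where to sample a clustered graph signal, provided that
its cluster boundaries are already known. We remove this requirement, in polynomial time and at
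essentially the smallest cost possible on the given graph. Starting from a labelled node in each
cluster, our method exactly recovers any signal of boundary weight at most $s$ from $O(Q(3s))$
samples. Here $Q(s)$ is the minimax sample complexity of the given weighted graph over all adaptive
strategies with unlimited computing power, and the implied constant is universal. The samples are
selected by total variation minimization with randomly perturbed edge weights.
\end{abstract}

\begin{IEEEkeywords}
compressed sensing, active learning, complex networks, total variation, minimax optimality
\end{IEEEkeywords}

\section{Introduction}

Total variation (TV) minimization is a standard method for recovering a piecewise constant graph
signal from its values at a few nodes. Jung and Hulsebos \cite{NNSP} showed that it succeeds under
a flow condition, the network nullspace property (NNSP); see also \cite{JungSSL}. They suggested
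using this condition to design sampling strategies, and comparing the resulting guarantees with
minimax lower bounds. However, the NNSP places the samples around the cluster boundaries, which are
the very object to be recovered.

In this paper we give a sampling strategy that does not know the boundaries, runs in polynomial
time, and is minimax optimal on \emph{every} weighted graph, up to a universal factor in the number
of samples and a factor of three in the boundary weight. No assumption is made on degrees, weights,
dimension or expansion.

The strategy solves TV minimization with random edge weights. It looks for an edge whose ends are
placed firmly on opposite sides, each with constant probability. Sampling these ends either reveals
a boundary edge or increases the expected optimal value. Our main observation is that a repeated
failure to find such an edge proves that the graph carries many competing signals, so that every
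other strategy needs many samples too.

Much of the work on choosing nodes fixes all samples in advance and bounds the number of wrong
labels \cite{Guillory,CohenAddad,John}. Exact recovery is a different task, which already on a
chain graph needs adaptive choices. General methods for adaptive identification
\cite{Hegedus,Nowak} take majority votes over all signals consistent with the samples. They do not
yield efficient algorithms here: even counting the minimum cuts between two nodes is \#P-complete
\cite{Provan}.

The work nearest to ours is \cite{Afshani,S2}. Afshani et al.\ \cite{Afshani} spend a logarithmic
number of samples per boundary node, which is optimal for the worst graph, and they attain the
information-theoretic bound on trees. The S$^2$ algorithm of Dasarathy, Nowak and Zhu \cite{S2},
extended to weighted graphs in \cite{EnGad}, reduces the logarithmic factor when the boundary edges
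lie close together. Its authors prove near-optimality on the two-dimensional grid and raise the
question of optimality on an arbitrary fixed graph. We obtain such a guarantee, with a different
algorithm. To our knowledge it is the first for a polynomial-time method.

Several ingredients come from earlier work. Randomized minimum cuts were used to measure confidence
in \cite{Blum}, and random perturbations were used to select annotations in \cite{Maji}. Tracking
an expected perturbed optimum is familiar from online learning \cite{Kalai}, and querying two
neighbours on opposite sides of a vote appears in \cite{Nowak}. Our treatment of ties adapts the
isolation argument of \cite{MVV}. The link between counting cuts and random edge sampling is
classical \cite{Karger,EST}, and Lemma~\ref{lem_greedy} is in the spirit of detection sets
\cite{KSS}.

\section{Problem Formulation}

\subsection{Clustered Graph Signals}

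The data graph $\graph=(\nodes,\edges,\mathbf{W})$ is connected and undirected, with $N\geq2$
nodes and weights $W_e>0$. We write $W(Z)$ for the total weight of an edge set $Z$, and use the
same notation for other functions on edges or nodes. The set of edges with exactly one end in
$S\subseteq\nodes$ is $\partial S$.

The \emph{boundary} $\partial x$ of a graph signal $x[\cdot]\in\mathbb{R}^{\nodes}$ consists of the
edges $\{i,j\}$ with $x[i]\neq x[j]$. Their ends are the \emph{boundary nodes}. The connected
components left after deleting $\partial x$ are the \emph{clusters} of $x$, and they form a
partition $\partition$. For $s>0$ our signal model is
\[
\sigs(s):=\{x\in\mathbb{R}^{\nodes}: W(\partial x)\leq s\}.
\]
For unit weights, these are the signals whose edge differences are $s$-sparse.

\subsection{Graph Signal Recovery}

Given the values of $x$ on a set $\known\subseteq\nodes$, TV minimization returns
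\begin{equation}
\label{equ_tv}
\hat{x}\in\argmin_{\tilde{x}\in\mathbb{R}^{\nodes}}\|\tilde{x}\|_{\rm TV}
\quad\text{s.t.}\quad \tilde{x}[i]=x[i]\text{ for } i\in\known,
\qquad
\|\tilde{x}\|_{\rm TV}:=\sum_{\{i,j\}\in\edges}W_{i,j}\,|\tilde{x}[i]-\tilde{x}[j]|.
\end{equation}
If the given values are $1$ on a set $U$ and $0$ on a disjoint set $U'$, the optimal value is the
minimum cut
\[
\lambda(U,U'):=\min\{W(\partial S):U\subseteq S\subseteq\nodes\setminus U'\}.
\]
This is also the value of a maximum flow from $U$ to $U'$. We put $\lambda(i,i):=\infty$. For every
$\tau$, the conditions $\lambda(i,j)\geq\tau$ and $\lambda(i,j)>\tau$ then define equivalence
relations on the nodes.

The NNSP \cite{NNSP} with constant $\kappa>1$ requires a flow for each orientation of the boundary
edges. This flow must carry $\kappa W_e$ along each boundary edge and at most $W_e$ along the other
edges, and it must be conserved outside $\known$. If $\known$ contains all boundary nodes, the NNSP
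holds for every $\kappa$, with zero flow inside the clusters.

\subsection{Adaptive Sampling}

A cluster may consist of a single node, which only an exhaustive search can find. We therefore
start from an initial set $\known_0$ that meets every cluster, as does the search phase of
\cite{S2}. A \emph{strategy} is given $\graph$, $s$, $\known_0$ and the values of $x$ on
$\known_0$. It samples further nodes one at a time and outputs a signal. Its \emph{cost} is
$|\partition|$ plus the number of further samples. If $\known_0$ has one node per cluster, the cost
is the total number of values observed.

\begin{definition}
The \emph{minimax sample complexity} $Q(s)$ of $\graph$ is the least integer $q$ for which some
randomized strategy has the following property. For every $x\in\sigs(s)$ and every $\known_0$ that
meets all clusters of $x$, with probability at least $2/3$ the strategy outputs $x$ at cost at most
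$q$. Its running time is unrestricted.
\end{definition}

\section{Recovery Guarantees}

We compare our method with $Q(s)$ through two counting quantities. They are needed only for the
analysis.

\begin{definition}
Let $k(s)$ be the largest number of clusters of a signal in $\sigs(s)$. For $A\subseteq\nodes$ and
$y\in\{0,1\}^A$, count the $\{0,1\}$-valued signals in $\sigs(s)$ that equal $y$ on $A$ and have
exactly one node of $A$ in each cluster. Let $2^{H(s)}$ be the largest such count, and put
$\Gamma(s):=\max\{k(s),H(s)\}$.
\end{definition}

\subsection{Perturbed TV Minimization}

Algorithm~\ref{alg} maintains a set $\known$ of \emph{known} nodes. If $\lambda(i,j)>s$, then $i$
and $j$ lie in the same cluster. So whenever a node $i$ becomes known, all such nodes $j$ join
$\known$ with the value $x[i]$, at no cost. An instruction to sample a set of nodes is carried out
one node at a time, skipping known nodes.

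The algorithm works in stages $B=1,2,4,\ldots$, where $B$ is a guess for $\Gamma(3s)$. Stage $B$
uses the parameters
\[
\tau:=s/B,\qquad b:=2^{13}/\tau,\qquad \eps:=2^{-14},
\]
and the random edge weights
\begin{equation}
\label{equ_weights}
\xi_e:=16\,bW_e+\sum_{r=1}^{Y_e}\zeta_{e,r}.
\end{equation}
Here $Y_e$ is Poisson with mean $b\min\{W_e,3s\}$, each $\zeta_{e,r}$ is uniform on
$\{1,1+\eps,\ldots,2-\eps\}$, and all these variables are independent. Thus
$\Ex\,\xi_e\leq17.5\,bW_e$. We write $\lambda_\xi$ for minimum cuts with respect to $\xi$.

For a signal value $a$, let $\known^+:=\{i\in\known:x[i]=a\}$ and
$\known^-:=\known\setminus\known^+$. For $v\notin\known$ put
\begin{align*}
q^+(v)&:=\Prob\{\lambda_\xi(\known^+,\known^-\cup\{v\})\geq\lambda_\xi(\known^+,\known^-)+\eps\},\\
q^-(v)&:=\Prob\{\lambda_\xi(\known^+\cup\{v\},\known^-)\geq\lambda_\xi(\known^+,\known^-)+\eps\}.
\end{align*}
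So $q^\pm(v)$ is the probability that perturbed TV minimization puts $v$ on the side of
$\known^\pm$ with margin $\eps$.

Given $\delta\in(0,1)$, we compute empirical estimates $\hat{q}^\pm(v)$ from $O(\log(N/\delta))$
fresh draws of $\xi$. By Hoeffding's inequality, each estimate is within $1/32$ of the truth except
with probability $\delta/(2N^2)$. This tolerance also allows the Poisson variables to be generated
with finite precision. We then set
\begin{equation}
\label{equ_sides}
\nodes^\pm:=\known^\pm\cup\{v\notin\known:\hat{q}^\pm(v)\geq3/32\},\qquad
\nodes^0:=\nodes\setminus(\nodes^+\cup\nodes^-).
\end{equation}
The sets $\nodes^+$ and $\nodes^-$ may overlap. Finally, $\edges'$ denotes the set of edges with an
end outside $\known$, and $\lambda'$ denotes the minimum cut between $\known^+$ and $\known^-$ in
$(\nodes,\edges')$ with the weights $W_e$.

\begin{algorithm}[h]
\caption{Sampling by perturbed TV minimization}
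\label{alg}
\begin{algorithmic}[1]
\Require $\graph$, $s$, $\delta$ and the signal values on $\known_0$
\For{$B=1,2,4,\ldots$}
\State let $L$ contain one node from each class of the relation $\lambda(i,j)\geq\tau$
\State if $|L|>B$, go to the next stage
\State sample $L$; if $B\geq N$, sample all nodes
\State $\sigma\gets0$
\While{$\sigma<s/2$}
\State if no path in $\edges'$ joins known nodes with different values, \Return the solution of \eqref{equ_tv}
\State let $a$ be the value at one end of such a path, and form the sets \eqref{equ_sides}
\If{some edge $\{i,j\}\in\edges'$ has $i\in\nodes^+$ and $j\in\nodes^-$}
\State sample $i$ and $j$ \Comment{edge step}
\Else
\State $\ell\gets\max\{\tau,\lambda'\}$ and $\sigma\gets\sigma+\ell$
\State use Lemma~\ref{lem_greedy} to find $A\subseteq\nodes^0$ with $|A|\leq2\ell/\tau$ and $\lambda(A,\known)\geq\ell/3$
\State sample $A$ \Comment{flow step}
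\EndIf
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Exact Recovery of Clustered Signals}

Our main result bounds the number of samples that are spent away from the boundary.

\begin{theorem}
\label{thm_main}
Let $x\in\sigs(s)$ and let $\known_0\subseteq\nodes$ be arbitrary.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg} runs in polynomial time, using $O(N^2\log(N/\delta))$ minimum cut
computations.
\item[(ii)] Its output agrees with $x$ on every cluster that meets $\known_0$. If all clusters meet
$\known_0$, then the output is $x$ and the final set $\known$ has the NNSP for every $\kappa$.
\item[(iii)] With probability at least $1-\delta$, all but at most $2^{40}\,\Gamma(3s)$ of the
nodes it samples are boundary nodes of $x$.
\end{enumerate}
\end{theorem}

We have made no attempt to optimize the constant. If no initial set is available, one can take $m$
independent uniform nodes. By (ii), the expected fraction of wrongly recovered nodes is then at
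most $|\partition|/m$, since $p(1-p)^m\leq1/m$ for $p\in[0,1]$.

{\bf A converse.} Both the boundary samples and the remaining samples are unavoidable in the
minimax sense.

\begin{theorem}
\label{thm_converse}
For every weighted graph and every $s>0$, we have $\Gamma(s)\leq Q(s)$. Moreover,
Algorithm~\ref{alg} samples at most $12\,Q(3s)$ boundary nodes of any $x\in\sigs(s)$. Consequently,
with probability at least $1-\delta$ its cost is at most
\[
2^{41}\,Q(3s).
\]
\end{theorem}

Thus, whatever cost any strategy can guarantee on $\graph$ for boundary weight $3s$,
Algorithm~\ref{alg} achieves it up to a constant for boundary weight $s$. The bound
$\Gamma(s)\leq Q(s)$ uses only initial sets with one node per cluster, while the bound on boundary
nodes uses larger ones. For unit weights and degrees bounded by a constant $\Delta$, these larger
sets are not needed. Indeed, isolating single nodes shows that there are at most
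$\min\{N,2s\}\leq2\Delta k(s)$ boundary nodes.

\subsection{Recovery of General Signals}

The method also applies to signals that are not piecewise constant, and it then controls the error
at every node. Call a cluster a \emph{local extremum} if the adjacent nodes all have smaller values
or all have larger values.

\begin{theorem}
\label{thm_general}
Let $T,\eta>0$ and $\|x\|_{\rm TV}\leq T$, and let $\known_0$ meet every local extremum of $x$.
Draw $u$ uniformly from $[0,\eta)$, and run Algorithm~\ref{alg} with $s=4T/\eta$ on the rounded
values $\tilde{x}[i]:=\eta\lfloor(x[i]+u)/\eta\rfloor-u$. With probability at least $3/4-\delta$,
it takes at most $2^{41}Q(12T/\eta)$ samples and its output satisfies
$\max_i|\hat{x}[i]-x[i]|<\eta$.
\end{theorem}

\section{Examples}

Two graphs with unit weights illustrate the range of $Q(s)$. In both, $s$ is a positive integer, so
$k(s)\leq s+1$.

\subsection{Chain Graph}

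Let $s\leq N/4$. Counting edge sets gives $H(3s)\leq3s\log_2(eN/(3s))$. Placing $s+1$ equally
spaced initial nodes with alternating values gives $H(s)\geq s\log_2\lfloor(N-1)/s\rfloor$. Hence
$Q(s)$ and the worst-case cost of Algorithm~\ref{alg} both have order $s\log(N/s)$, the usual rate
in compressed sensing.

\subsection{Expander Graph}

Suppose that the degrees are at most $\Delta$ and that $|\partial S|\geq h|S|$ whenever
$|S|\leq N/2$. A binary signal in $\sigs(s)$ takes one of its values on at most $s/h$ nodes. This
set can be traced from the initial nodes by inspecting at most $\Delta s/h$ neighbours, so
$H(s)\leq1+\Delta s/h$. For fixed $\Delta$ and $h$, the same algorithm therefore has cost $O(s)$,
independently of $N$.

\section{Conclusions}

On every weighted graph, a set of known nodes with the NNSP can be found in polynomial time without
prior knowledge of the cluster boundaries. Its cost matches the minimax lower bound of that graph,
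up to a universal constant and the change from $s$ to $3s$.

Three questions remain open. We do not know whether $Q(3s)$ can be replaced by $Q(s)$ on all
graphs, whether the same guarantee is possible without knowing $s$, or how small the constant can
be made. We have not tested the method numerically.

\section{Proofs}

Edge steps are controlled by a potential function (Lemma~\ref{lem_edge}), and flow steps by a
counting argument (Lemmas~\ref{lem_ties} and~\ref{lem_last}). We first show that flow steps can be
carried out. By the choice of $L$,
\begin{equation}
\label{equ_L}
W(\partial S)\geq\tau\quad\text{for every nonempty } S\subseteq\nodes\setminus L.
\end{equation}

\begin{lemma}
\label{lem_greedy}
Let $U,U'$ be disjoint, with $L\subseteq U\cup U'$ and $\lambda(U,U')\geq\ell>0$. A greedy search
finds $A\subseteq U$ with $|A|\leq1+2\ell/(3\tau)$ and $\lambda(A\cup(L\cap U),U')\geq\ell/3$.
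\end{lemma}

\begin{proof}
Start with $A=\emptyset$, and write $A_0:=A\cup(L\cap U)$ and $f:=\lambda(A_0,U')$. While
$f<\ell/3$, add the node of $U$ that increases $f$ most. It suffices to show that each addition
raises $f$ by at least $\tau/2$ or ends the search.

Suppose that every gain is below $\tau/2$. For $v\in U$, let $D_v$ attain
$\lambda(A_0\cup\{v\},U')<f+\tau/2$. Choose a minimal subfamily $D_1,\ldots,D_r$ that covers $U$.
If $r=1$, then $W(\partial D_1)\geq\ell$, so the next addition ends the search.

Let $r\geq2$. Let $P_i$ be the set of nodes that lie in $D_i$ and in no other member. It is
nonempty and avoids $A_0\cup U'\supseteq L$, so $W(\partial P_i)\geq\tau$ by \eqref{equ_L}. Let
$C_j$ be the set of nodes that lie in at least $j$ members. It contains $A_0$ and avoids $U'$, so
$W(\partial C_j)\geq f$ for $1\leq j\leq r$. We claim that
\begin{equation}
\label{equ_uncross}
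\sum_{j=1}^rW(\partial C_j)\leq\sum_{i=1}^rW(\partial D_i),\qquad
\sum_{i=1}^rW(\partial P_i)+\sum_{j=3}^rW(\partial C_j)\leq\sum_{i=1}^rW(\partial D_i).
\end{equation}
Consider an edge whose two ends lie in the members indexed by $I$ and by $J$. It is counted
$|I\triangle J|$ times on the right, and $\bigl||I|-|J|\bigr|$ times in the first sum. If $I$ and
$J$ are distinct singletons, it is counted twice on both sides of the second inequality. Otherwise
it is counted in $\sum_iW(\partial P_i)$ at most as often as in
$W(\partial C_1)+W(\partial C_2)$. This proves \eqref{equ_uncross}.

The second inequality gives $r\tau+(r-2)f\leq rf+r\tau/2$, that is, $r\tau/2\leq2f$. The first then
gives $W(\partial C_1)\leq f+r\tau/2\leq3f<\ell$. This is impossible, because $C_1$ contains $U$
and avoids $U'$.
\end{proof}

In a flow step, every path in $\edges'$ from $\known^+$ to $\known^-$ visits $\nodes^0$. Otherwise
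its first node in $\nodes^-$ and the preceding node would allow an edge step. In particular,
$\nodes^0\neq\emptyset$. If $\nodes^0\subseteq D\subseteq\nodes\setminus\known$, then $\partial D$
meets all these paths, so $W(\partial D)\geq\lambda'$. Together with \eqref{equ_L}, this gives
$\lambda(\nodes^0,\known)\geq\ell$. Since $\ell\geq\tau$, Lemma~\ref{lem_greedy} with $U=\nodes^0$
and $U'=\known$ supplies the required set $A$, which is nonempty. Note also that $\ell\leq s$,
because $\lambda'\leq W(\partial x)$.

\begin{proof}[Proof of Theorem~\ref{thm_main}, parts (i) and (ii)]
Every step enlarges $\known$, so there are at most $N$ steps, and at most $N$ greedy additions in
total. The algorithm stops at the latest in the first stage with $B\geq N$. The Poisson means are
therefore $O(N)$, and (i) follows.

At termination, consider a connected component $S$ of the graph induced by the unknown nodes. It
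has known neighbours, and they all have the same value. The unique solution of \eqref{equ_tv}
assigns this value to $S$. If a cluster meets both $S$ and $\known$, then it contains a known
neighbour of $S$, so the assigned value is correct on that cluster. If every cluster meets
$\known$, we get $\hat{x}=x$. In that case no edge of $\edges'$ is a boundary edge, so $\known$
contains all boundary nodes.
\end{proof}

With probability at least $1-\delta$, all of the at most $2N^2$ estimates are accurate. We fix such
a run, so that
\begin{equation}
\label{equ_accurate}
q^\pm(v)\geq1/16\ \text{ for } v\in\nodes^\pm\setminus\known,\qquad
q^+(v)+q^-(v)\leq1/4\ \text{ for } v\in\nodes^0.
\end{equation}
The sets produced by this run are now deterministic. In the next three lemmas, probabilities refer
to a fresh draw of the weights \eqref{equ_weights} for the stage in question.

\begin{lemma}
\label{lem_edge}
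Stage $B$ samples at most $2^{38}B$ nodes that are not boundary nodes.
\end{lemma}

\begin{proof}
For each value $a$ of $x$, let $S_a:=\{i:x[i]=a\}$, and define
\[
\Phi(\known):=\sum_a\Ex\,\lambda_\xi(\known\cap S_a,\known\setminus S_a).
\]
Each term is nonnegative and nondecreasing in $\known$. Using $S_a$ as a competitor gives
$\Phi\leq17.5\,b\sum_aW(\partial S_a)\leq35\,bs$.

An edge step with $x[i]\neq x[j]$ samples only boundary nodes, so suppose that $x[i]=x[j]$. If this
value is the value $a$ chosen in the step, then $j\in\nodes^-\setminus\known$ and $j$ joins
$\known^+$. Otherwise $i\in\nodes^+\setminus\known$ and $i$ joins $\known^-$. In both cases
\eqref{equ_accurate} shows that $\Phi$ grows by at least $\eps/16$. So there are at most
$560\,bs/\eps=560\cdot2^{27}B$ such steps, each with at most two samples.

The set $L$, or the whole graph if $B\geq N$, accounts for at most $B$ samples. Since $\sigma$
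never exceeds $3s/2$, the flow steps account for at most $3B$.
\end{proof}

We now turn to flow steps. Call $S$ \emph{feasible} if
$\known^+\subseteq S\subseteq\nodes\setminus\known^-$. Put $c(S):=\xi(\partial S\cap\edges')$, and
let $F$ be the minimum of $c$ over feasible sets. Then
\begin{equation}
\label{equ_F}
F\geq16\,b\lambda',\qquad \Ex F\leq17.5\,b\lambda'.
\end{equation}
A feasible set is \emph{near-optimal} if $c(S)<F+\eps$. A node is \emph{undecided} if it lies in
one near-optimal set and outside another. Edges outside $\edges'$ contribute equally to all
feasible cuts. Hence, by \eqref{equ_accurate}, each node of $\nodes^0$ is undecided with
probability at least $3/4$.

The next lemma encloses the undecided nodes by a cut on which the Poisson counts $Y_e$ are
unusually small.

\begin{lemma}
\label{lem_ties}
Consider a flow step, and let $A'$ be the set of undecided nodes of $A$. There is a random set $D$
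with $A'\subseteq D\subseteq\nodes\setminus\known$ such that
\[
\Ex\max\{W(\partial D)-2\ell,0\}\leq\ell/4,\qquad \Ex\,Y(\partial D)\leq3\eps b\ell.
\]
\end{lemma}

\begin{proof}
Choose an optimal set $S^*$. For each $v\in A'$, choose a near-optimal set that differs from $S^*$
at $v$. Let $S^+$ and $S^-$ be the union and the intersection of all chosen sets, including $S^*$,
and put $D:=S^+\setminus S^-$. Then $A'\subseteq D\subseteq\nodes\setminus\known$.

Feasible sets are closed under union and intersection, and $c$ is submodular. So for feasible
$S,S'$, both $c(S\cup S')$ and $c(S\cap S')$ are at most $c(S)+c(S')-F$. By induction,
$c(S^\pm)\leq F+\eps|A|$. Since $\partial D\subseteq(\partial S^+\cup\partial S^-)\cap\edges'$,
\[
W(\partial D)\leq\frac{c(S^+)+c(S^-)}{16b}\leq2\lambda'+\frac{(F-16b\lambda')+\eps|A|}{8b}.
\]
By \eqref{equ_F}, the last numerator is nonnegative and has mean at most
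$1.5\,b\ell+2\eps\ell/\tau\leq2b\ell$. This proves the first bound.

Call $e\in\edges'$ \emph{critical} if one near-optimal set cuts it and another does not. Every edge
of $\partial D$ is critical, because the chosen sets all agree at one of its ends and not at the
other.

Fix $e\in\edges'$. Let $F_0$ be the least cost of a feasible set that does not cut $e$, and let
$F_1+\xi_e$ be the least cost of one that does. Both kinds of set exist, since $e$ has an unknown
end. The threshold $\theta:=F_0-F_1$ depends only on the other edges. If $e$ is critical, then
$|\xi_e-\theta|<\eps$. If $\xi_e<\theta$, then $e\in\partial S^*$.

Let $\zeta$ be an independent copy of $\zeta_{e,1}$. The Poisson identity
$y\,\Prob\{Y_e=y\}=(\Ex Y_e)\,\Prob\{Y_e=y-1\}$ yields
\[
\Ex\bigl[Y_e\mathbf{1}\{|\xi_e-\theta|<\eps\}\bigr]
=(\Ex Y_e)\,\Prob\{|\xi_e+\zeta-\theta|<\eps\}
\leq2\eps bW_e\,\Prob\{\xi_e<\theta\}.
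\]
For the inequality, note that $\zeta\geq1$ forces $\xi_e<\theta$ on this event, and that $\zeta$
falls in a given open interval of length $2\eps$ with probability at most $2\eps$. Summing over $e$
and using \eqref{equ_F},
\[
\Ex\,Y(\partial D)\leq2\eps b\,\Ex\,W(\partial S^*\cap\edges')\leq\eps\,\Ex F/8\leq3\eps b\ell.
\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem_last}
Algorithm~\ref{alg} does not go beyond a stage with $B\geq\Gamma(3s)$.
\end{lemma}

\begin{proof}
Suppose first that $|L|>B$, and take $B+1$ nodes of $L$. As long as two of them are connected,
delete a cut of weight below $\tau$ that separates them. At most $B$ such cuts separate them all.
The deleted weight is at most $B\tau=s$, so $k(s)>B$, a contradiction.

Suppose next that $\sigma$ reaches $s/2$. We can select flow steps $t=1,\ldots,p$ of this stage, in
their order of execution, with
\[
s/2\leq\sum_t\ell_t\leq s.
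\]
Indeed, take a single step with $\ell\geq s/2$ if there is one, and all flow steps of the stage
otherwise. Let $\known_t$ be the known set before step $t$, and let $A_t$ be the set chosen in that
step.

\emph{Step 1: a small set of terminals.} Apply Lemma~\ref{lem_greedy} with $U=\known_t$, $U'=A_t$
and the value $\ell_t/3$. We get $K_t\subseteq\known_t$ with $|K_t|\leq2\ell_t/\tau$, and a flow of
value $\ell_t/9$ from $A_t$ to $K_t\cup L$. Let $\mu_t(v)\geq0$ be the amount of this flow that
starts at $v\in A_t$. Then
\begin{equation}
\label{equ_flow}
\mu_t(A_t\cap R)\leq W(\partial R)\quad\text{whenever } R\cap(K_t\cup L)=\emptyset.
\end{equation}
The set $K:=L\cup\bigcup_t(A_t\cup K_t)$ has at most $B+4s/\tau=5B$ nodes.

\emph{Step 2: a typical draw of the weights.} Use the same draw $\xi$ for all $t$, and let $A'_t$
and $D_t$ be as in Lemma~\ref{lem_ties}. Put $Z:=\bigcup_t\partial D_t$, and consider four events.
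\begin{enumerate}
\item[(a)] $\sum_t\mu_t(A'_t)\geq s/72$.
\item[(b)] $W(Z)\leq3s$.
\item[(c)] $Y(Z)\leq6B$.
\item[(d)] $Y(\partial z)>6B$ for every binary signal $z$ whose clusters all meet $K$ and which
satisfies $s/288\leq W(\partial z)\leq3s$.
\end{enumerate}
The total mass $\sum_t\mu_t(A_t)$ is at least $s/18$. In expectation at most a quarter of it lies
on the sets $A_t\setminus A'_t$. By Markov's inequality, (a) fails with probability at most $1/3$.
By Lemma~\ref{lem_ties} and Markov's inequality, (b) and (c) each fail with probability at most
$1/4$. For (c) we use $3\eps bs=3B/2$.

For a signal in (d), choose one node of $K$ in each cluster and record its value. There are at most
$3^{|K|}$ possible records, each shared by at most $2^{H(3s)}\leq2^B$ signals. So (d) concerns at
most $486^B$ signals. For each of them, all boundary edges have weight at most $3s$, and thus
$Y(\partial z)$ is Poisson with mean $bW(\partial z)\geq28B$. Therefore
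\[
\Prob\{Y(\partial z)\leq6B\}\leq4^{6B}\,\Ex\,4^{-Y(\partial z)}\leq(4^6e^{-21})^B.
\]
Since $486\cdot4^6e^{-21}<0.01$, event (d) fails with probability below $0.01$. The four failure
probabilities sum to less than one, so we may fix a draw for which all four events hold.

\emph{Step 3: a signal that violates (d).} Call a component of $(\nodes,\edges\setminus Z)$ a
\emph{core} if it meets $K$. Start with one part for each core, and attach the other components one
at a time to an adjacent part. As $\graph$ is connected, this partitions $\nodes$ into connected
parts with one core each. The set $Z'$ of edges between different parts is contained in $Z$.

Let $R_t$ be the union of the parts that meet $A'_t$. Their cores meet $A'_t$, and hence lie in
$D_t$. So $R_t\cap K\subseteq D_t\subseteq\nodes\setminus\known_t$. In particular, $R_t$ avoids
$K_t\cup L$ and every $A_{t'}$ with $t'<t$. The sets $R_t$ are therefore pairwise disjoint, and
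\eqref{equ_flow} and (a) give
\[
2\,W(Z')\geq\sum_tW(\partial R_t)\geq\sum_t\mu_t(A'_t)\geq s/72.
\]
Assigning independent fair bits to the parts cuts half of $W(Z')$ on average. Some assignment thus
gives a binary signal $z$ with $W(\partial z)\geq s/288$. Its clusters are unions of parts, so they
all meet $K$. Since $\partial z\subseteq Z$, events (b) and (c) give $W(\partial z)\leq3s$ and
$Y(\partial z)\leq6B$. This contradicts (d).
\end{proof}

By Lemma~\ref{lem_last}, the last stage has $B<2\Gamma(3s)$, so the values of $B$ sum to less than
$4\Gamma(3s)$. Part (iii) of Theorem~\ref{thm_main} now follows from Lemma~\ref{lem_edge}.

For the converse we use the theorem of Gomory and Hu \cite{GomoryHu}. Give each edge of a tree on
$\nodes$ the value $W(\partial S)$, where $S$ is one of the two sides obtained by removing that
edge. The theorem provides a tree in which, for all $i\neq j$, the smallest value on the path from
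$i$ to $j$ equals $\lambda(i,j)$.

\begin{lemma}
\label{lem_boundary}
Let $u_1,\ldots,u_m$ be boundary nodes of $x\in\sigs(s)$ with $\lambda(u_r,u_{r'})\leq s$ for all
$r\neq r'$. Then $m\leq12\,Q(3s)$.
\end{lemma}

\begin{proof}
Assume $m\geq1$. In the Gomory--Hu tree, repeatedly delete an edge of value at most $s$ on the path
between two of the $u_r$ that are still connected. This leaves $m$ subtrees, with node sets
$R_r\ni u_r$. The deleted edges form a tree on these subtrees. At least $m/2$ of the subtrees have
degree at most two in it, and hence $W(\partial R_r)\leq2s$. For each such $r$, let $T_r$ be the
component of $u_r$ in the graph induced by the intersection of $R_r$ with the cluster of $u_r$.
These sets are disjoint, and $\partial T_r\subseteq\partial R_r\cup\partial x$.

Contract the sets $T_r$ and choose a rooted spanning tree of each cluster. Discard the at most
$|\partition|$ sets $T_r$ that are roots. Of the others, keep those at even depth or those at odd
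depth, whichever are more numerous. We keep $n\geq(m/2-|\partition|)/2$ sets. Let $\known_0$ be the
complement of their union. It contains all roots and the parent of every kept set.

For a kept set $T_r$, pick a neighbour $u'_r$ of $u_r$ with a different value. Let $x^{(r)}$ equal
$x[u'_r]$ on $T_r$ and $x$ elsewhere. Then $\partial x^{(r)}\subseteq\partial x\cup\partial R_r$,
so $x^{(r)}\in\sigs(3s)$. The set $\known_0$ meets every cluster of $x$. It also meets every
cluster of $x^{(r)}$, because $T_r$ joins the cluster of $u'_r$ and every other kept set stays with
its parent. All these signals agree on $\known_0$.

Take a strategy that attains $q:=Q(3s)$. Let $\Omega$ be the event that it outputs $x$ at cost at
most $q$ when the true signal is $x$, so that $\Prob(\Omega)\geq2/3$. If $\Omega$ occurs and no
node of $T_r$ is sampled, then the same random choices lead to an error on $x^{(r)}$. Hence, with
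probability at least $1/3$, the event $\Omega$ occurs and a node of $T_r$ is sampled. Summing over
the kept sets gives $n/3\leq q-|\partition|$, and so $m\leq4n+2|\partition|\leq12q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_converse}]
The definition of cost gives $k(s)\leq Q(s)$. Now take a family of $2^{H(s)}$ binary signals as in
the definition of $H(s)$, with $\known_0=A$. Once its random choices are fixed, a strategy can
identify at most $2^{q-1}$ of them within $q-1$ further samples. Averaging gives
$(2/3)\,2^{H(s)}\leq2^{Q(s)-1}$, so $H(s)\leq Q(s)$.

Any two nodes sampled by Algorithm~\ref{alg} satisfy $\lambda(i,j)\leq s$, since otherwise the
later one would already have been known. Lemma~\ref{lem_boundary} therefore bounds the number of
sampled boundary nodes. By Theorem~\ref{thm_main}(iii), with probability at least $1-\delta$ the
cost is at most
\[
|\partition|+12\,Q(3s)+2^{40}\,\Gamma(3s)\leq2^{41}Q(3s).\qedhere
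\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_general}]
An edge $\{i,j\}$ belongs to $\partial\tilde{x}$ with probability at most $|x[i]-x[j]|/\eta$. By
Markov's inequality, $\tilde{x}\in\sigs(s)$ with probability at least $3/4$. We condition on this
event, and Theorem~\ref{thm_converse} then gives the bound on the number of samples.

At termination, let $S$ be a component of the unknown nodes, and let $a$ be the common rounded
value of its known neighbours. Suppose that $\tilde{x}>a$ somewhere in $S$. Then the maximum of $x$
over $S$ exceeds the value of $x$ at each of these neighbours. So $S$ contains a local extremum of
$x$, contrary to the assumption on $\known_0$. The case $\tilde{x}<a$ is symmetric. Hence
$\hat{x}=\tilde{x}$, and $|\tilde{x}[i]-x[i]|<\eta$ at every node.
\end{proof}

\end{document}
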